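\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof that infinitesimal phase response functions can be misleading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response of an oscillator to a weak pulse is often replaced by its linearization in the pulse strength. B\"orgers showed that this can make synchrony of two identical oscillators look attracting when it is in fact neutral or repelling. I give a short proof of his theorems. A single comparison shows that a linearized response which is symmetric about mid-cycle, and rises strictly from zero until then, always predicts attracting synchrony for weak pulses. This replaces both the third-order expansion and the case analysis of the original proof. For theta neurons, the exact firing map is a reflection, so synchrony is neutral. For repelling synchrony, I give two rational response functions that work at every positive pulse strength, however large.
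\end{abstract}

\section{Pulse-coupled oscillators and their linearization}

This paper simplifies the proofs of the three theorems of B\"orgers \cite{B}. I begin with his setting and terminology. None of his results will be used.

\subsection{Phase response functions}

The state of an oscillator is a phase $\varphi\in[0,1]$ that grows at a constant rate. At phase $1$ the oscillator fires and returns to $0$. A pulse of strength $\epsilon\ge 0$ moves it from $\varphi$ to $\varphi+g(\varphi,\epsilon)$. We call $g\in C^1([0,1]\times[0,\infty))$ a {\em phase response function} if
\begin{gather}
g(\varphi,0)=g(0,\epsilon)=g(1,\epsilon)=0, \label{eq:zero}\\
0<\varphi+g(\varphi,\epsilon)<1 \quad\text{for } 0<\varphi<1. \label{eq:range}
\end{gather}

\subsection{Two interacting oscillators}

Let two identical oscillators send each other a pulse whenever they fire. If one has just fired and the other is at phase $\varphi$, then just after the next firing the first is at phase
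$$
H(\varphi)=1-\varphi+g(1-\varphi,\epsilon).
$$
This is the {\em firing map} of Mirollo and Strogatz \cite{MS}; see also \cite[Section 4.2]{MSS}. A complete exchange of pulses is described by the {\em strobe map} $F=H\circ H$, that is,
\begin{equation}\label{eq:F}
F(\varphi)=\psi+g(\psi,\epsilon),\qquad \psi=\varphi-g(1-\varphi,\epsilon).
\end{equation}
Since $H$ interchanges $0$ and $1$, both are fixed points of $F$. They represent synchrony. By the chain rule, $F'(0)$ and $F'(1)$ both equal
\begin{equation}\label{eq:mu}
\mu(\epsilon)=H'(0)H'(1)=\bigl(1+g_\varphi(0,\epsilon)\bigr)\bigl(1+g_\varphi(1,\epsilon)\bigr),
\end{equation}
where subscripts denote partial derivatives. This formula is well known \cite{GE,B}.

\subsection{The infinitesimal phase response function}

For a phase response function $g$ of class $C^2$, the {\em infinitesimal phase response function} is
$$
\tilde g(\varphi,\epsilon)=\epsilon Z(\varphi),\qquad Z(\varphi)=g_\epsilon(\varphi,0).
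$$
The function $Z$ is $C^1$ and vanishes at $0$ and $1$. If $\epsilon\max|Z'|<1$, the mean value theorem gives
\begin{equation}\label{eq:small}
\epsilon|Z(\varphi)|<\min(\varphi,1-\varphi)\quad\text{for } 0<\varphi<1,
\end{equation}
so $\tilde g$ satisfies (\ref{eq:zero}) and (\ref{eq:range}) for these $\epsilon$. We write $\tilde F$ and $\tilde\mu$ for (\ref{eq:F}) and (\ref{eq:mu}) with $\tilde g$ in place of $g$. Thus
\begin{equation}\label{eq:mutilde}
\tilde\mu(\epsilon)=\bigl(1+\epsilon Z'(0)\bigr)\bigl(1+\epsilon Z'(1)\bigr).
\end{equation}

\section{A condition for attracting synchrony}

Below, ``for small $\epsilon$'' means for all $\epsilon$ in some interval $(0,\epsilon_0)$.

\subsection{Strong and weak attraction}

\begin{definition}[\cite{B}]
Synchrony is {\em $g$-attracting} when the fixed points $0$ and $1$ of $F$ are locally attracting. It is {\em strongly $g$-attracting} when $|\mu(\epsilon)|<1$, {\em weakly $g$-attracting} when it is $g$-attracting but not strongly so, and {\em strongly $g$-repelling} when $|\mu(\epsilon)|>1$. The same terms apply to $\tilde g$. Finally, synchrony is {\em very strongly $\tilde g$-attracting for small $\epsilon$} when $Z'(0)+Z'(1)<0$.
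\end{definition}

\subsection{Symmetric humps predict synchrony}

\begin{definition}
A {\em symmetric hump} is a function $Z\in C^1([0,1])$ that vanishes at $0$, increases strictly on $[0,\frac12]$, and satisfies $Z(1-\varphi)=Z(\varphi)$.
\end{definition}

The next lemma accounts for the prediction of synchrony in all of our examples.

\begin{lemma}\label{lem:hump}
If $Z$ is a symmetric hump, then synchrony is $\tilde g$-attracting for small $\epsilon$. The attraction is weak if $Z'(0)=0$, and strong otherwise.
\end{lemma}

\begin{proof}
Let $0<\epsilon\max|Z'|<1$ and $0<\varphi<1$. By symmetry, (\ref{eq:F}) becomes
$$
\tilde F(\varphi)-\varphi=\epsilon\bigl(Z(\psi)-Z(\varphi)\bigr),\qquad \psi=\varphi-\epsilon Z(\varphi).
$$
If $\varphi\le\frac12$, then $0<\psi<\varphi$ by (\ref{eq:small}). Both points are on the rising side of the hump, so $\tilde F(\varphi)<\varphi$. If $\varphi\ge\frac34$, then $\frac12<\psi<\varphi$ by (\ref{eq:small}). Both points are on the falling side, so $\tilde F(\varphi)>\varphi$. Orbits in $(0,\frac12]$ therefore decrease to a fixed point, which can only be $0$, and orbits in $[\frac34,1)$ likewise increase to $1$. Lastly, $Z'(1)=-Z'(0)$, so $\tilde\mu(\epsilon)=1-\epsilon^2Z'(0)^2$. This equals $1$ if $Z'(0)=0$, and lies in $(0,1)$ otherwise.
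\end{proof}

\section{Results}

The following are Theorems 1--3 of \cite{B}. In each, $g$ is a phase response function of class $C^2$ on $[0,1]\times[0,\infty)$.

\begin{theorem}\label{thm:1}
For two identical, periodically firing theta neurons coupled by instantaneous charge injection, synchrony is weakly $\tilde g$-attracting for small $\epsilon$, but there is no $\epsilon$ for which it is $g$-attracting.
\end{theorem}

\begin{theorem}\label{thm:2}
There are two choices of $g$ for which synchrony is strongly $g$-repelling for every $\epsilon>0$, although for small $\epsilon$ it is weakly $\tilde g$-attracting for the first, and strongly $\tilde g$-attracting for the second.
\end{theorem}

The third theorem says when the linearization can be trusted.

\begin{theorem}\label{thm:3}
(a) Synchrony that is very strongly $\tilde g$-attracting for small $\epsilon$ is strongly $g$-attracting for small $\epsilon$. (b) Synchrony that is strongly $\tilde g$-repelling for small $\epsilon$ is strongly $g$-repelling for small $\epsilon$.
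\end{theorem}

\section{Proof of Theorem \ref{thm:1}}

\subsection{The theta neuron and its phase}

The theta neuron of Ermentrout and Kopell \cite{EK} obeys
$$
\frac{d\theta}{dt}=1-\cos\theta+I(1+\cos\theta),\qquad I>0,
$$
and fires at $\theta\equiv\pi \pmod{2\pi}$. As in \cite{B}, a charge injection raises the voltage $v=\frac12+\frac12\tan\frac\theta2$ by $\Delta v$, and its strength is $\epsilon=2\Delta v/\sqrt I$.

We use the standard variable $x=\tan(\theta/2)/\sqrt I$; compare \cite[Section 10.4.2]{I07}. A pulse is then the translation $x\mapsto x+\epsilon$. Without pulses $dx/dt=\sqrt I\,(1+x^2)$, so $\arctan x$ runs from $-\pi/2$ to $\pi/2$ at constant speed during each cycle. Hence
\begin{equation}\label{eq:phase}
\varphi=\frac12+\frac1\pi\arctan x,\qquad
\frac{d\varphi}{dx}=\frac1\pi\sin^2(\pi\varphi).
\end{equation}
So $\varphi\mapsto\varphi+g(\varphi,\epsilon)$ is the time-$\epsilon$ flow of the vector field $\frac1\pi\sin^2(\pi\varphi)$. (For this view of a pulse, see \cite{KLF}.) The field is smooth and has equilibria at $0$ and $1$. Therefore $g$ is smooth, satisfies (\ref{eq:zero}) and (\ref{eq:range}), and has $Z(\varphi)=\frac1\pi\sin^2(\pi\varphi)$.

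\subsection{Synchrony is weakly $\tilde g$-attracting, but never $g$-attracting}

This $Z$ is a symmetric hump with $Z'(0)=0$. By Lemma \ref{lem:hump}, synchrony is weakly $\tilde g$-attracting for small $\epsilon$.

By (\ref{eq:phase}), replacing $\varphi$ with $1-\varphi$ replaces $x$ with $-x$. The exact firing map $H$ is therefore the reflection
$$
x\mapsto\epsilon-x.
$$
Thus $F=H\circ H$ is the identity for every $\epsilon$, and no fixed point attracts. This proves Theorem \ref{thm:1}.

Neutral behavior of this model was known before \cite{B}; see Izhikevich \cite{I99,I07}. Dipoppa et al.\ \cite{DKTG} explain a related neutrality in excitable networks by time reversal, which is the symmetry used here.

\section{Proof of Theorem \ref{thm:2}}

Let $g=\varphi(1-\varphi)\,q(\varphi,\epsilon)$, where $q$ is smooth, $q(\varphi,0)=0$, and $0\le\varphi q<1$. Then $0\le g<1-\varphi$ for $\varphi<1$, so (\ref{eq:zero}) and (\ref{eq:range}) hold for all $\epsilon\ge0$. Formula (\ref{eq:mu}) reads
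$$
\mu(\epsilon)=\bigl(1+q(0,\epsilon)\bigr)\bigl(1-q(1,\epsilon)\bigr).
$$

\subsection{Example 1: Weak attraction is predicted}

Take
$$
g(\varphi,\epsilon)=\varphi(1-\varphi)\cdot\frac{\epsilon(\varphi+\epsilon)(1-\varphi)}{(1+\epsilon)^2}.
$$
Here $0\le q<1$, and $Z=\varphi^2(1-\varphi)^2$ is a symmetric hump with $Z'(0)=0$. Lemma \ref{lem:hump} gives weak $\tilde g$-attraction for small $\epsilon$. But
$$
\mu(\epsilon)=1+\frac{\epsilon^2}{(1+\epsilon)^2}>1\quad\text{for every }\epsilon>0.
$$

\subsection{Example 2: Strong attraction is predicted}

Take
$$
g(\varphi,\epsilon)=\varphi(1-\varphi)\cdot\frac{\epsilon}{1+2\epsilon\varphi}.
$$
Here $0\le\varphi q<\frac12$, and $Z=\varphi(1-\varphi)$ is a symmetric hump with $Z'(0)=1$. Lemma \ref{lem:hump} gives strong $\tilde g$-attraction for small $\epsilon$. But
$$
\mu(\epsilon)=\frac{(1+\epsilon)^2}{1+2\epsilon}>1\quad\text{for every }\epsilon>0.
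$$
This proves Theorem \ref{thm:2}.

\section{Proof of Theorem \ref{thm:3}}

Since $g$ is $C^2$ and vanishes at $\epsilon=0$, (\ref{eq:mu}) and the product rule give
$$
\mu(0)=1,\qquad \mu'(0)=Z'(0)+Z'(1).
$$
In case (a), $\mu'(0)<0$ by definition, so $0<\mu(\epsilon)<1$ for small $\epsilon$. In case (b), for small $\epsilon$ the two factors in (\ref{eq:mutilde}) are positive and their product exceeds $1$. Their sum $2+\epsilon\mu'(0)$ then exceeds $2$. So $\mu'(0)>0$, and $\mu(\epsilon)>1$ for small $\epsilon$. This proves Theorem \ref{thm:3}.

\section{Summary and a comment on sharpness}

\subsection{Comparison with the original proof}

In \cite{B}, weak attraction is obtained by computing the trigonometric map $\tilde F$ of the theta neuron and expanding it to third order. Strong attraction is obtained separately, from a classification of the possible endpoint slopes. Lemma \ref{lem:hump} replaces both steps by comparing two values of a monotone function, and it covers every symmetric hump. The identity $F(\varphi)=\varphi$ is found in \cite{B} by evaluating the period and phase integrals and substituting the resulting formula for $g$ into the strobe map. Here it is the fact that a reflection is its own inverse.

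The idea behind Theorem \ref{thm:2}, to alter an endpoint slope at order $\epsilon^2$, is due to B\"orgers, as is the choice $Z=\varphi(1-\varphi)$ in Example 2. His two examples, as written, require a restriction on $\epsilon$. Both violate (\ref{eq:range}) at $\varphi=\frac12$ when $\epsilon\ge2$. The second has $\mu(\epsilon)=1+\epsilon^2-2\epsilon^3$, which vanishes at $\epsilon=1$, and is shown to repel only for small $\epsilon$. The examples of Section 5 give the theorem for all $\epsilon>0$, and neither depends on the theta neuron. The proof of Theorem \ref{thm:3} is essentially his, with the classification of slopes removed.

\subsection{When the infinitesimal response decides stability}

Section 6 shows that the sign of $Z'(0)+Z'(1)$ settles the stability of synchrony for small $\epsilon$ whenever this sum is nonzero. When the sum is zero, no smooth $Z$ settles it.

To see this, let $Z$ be smooth, with $Z(0)=Z(1)=0$ and $Z'(0)+Z'(1)=0$. Define $\varphi\mapsto\varphi+g^\pm(\varphi,\epsilon)$ to be the time-$\epsilon$ flow of
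$$
V(y)=Z(y)\pm\epsilon\,y(1-y)^2.
$$
As $0$ and $1$ are equilibria, $g^+$ and $g^-$ are smooth phase response functions. Both have the linearization $\epsilon Z$. At an equilibrium $p$, the time-$\epsilon$ flow has derivative $e^{\epsilon V'(p)}$, so
$$
\mu(\epsilon)=e^{\epsilon(V'(0)+V'(1))}=e^{\pm\epsilon^2}.
$$
For every $\epsilon>0$, synchrony is thus strongly $g^+$-repelling and strongly $g^-$-attracting, although the two infinitesimal phase response functions coincide.

\end{document}
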